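# On Overconfidence of Bayesian Inference with Mixtures of Logistic Regression under Normal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the frequentist coverage of credible sets from Bayesian mixtures of logistic regression. The setting is the one in which Ge and Jiang (2006) proved consistency: a binary response, a predictor uniform on a cube, and independent normal priors with a fixed variance. The true regression function is assumed to be bounded away from 0 and 1.

Suppose the number of experts is geometric, Poisson, or of order $n^a$ with $0<a\le1$, where $n$ is the sample size. We show that $L_2$ credible balls are large enough, up to a factor $n^{o(1)}$, if and only if the truth is infinitely differentiable. At every other truth their coverage tends to zero along a subsequence, even after they are enlarged by a small power of $n$.

We also show that the average coverage of pointwise credible intervals tends to zero at almost every truth (in the sense of prevalence) in any Hölder class. This holds for every nonstochastic or random number of experts that is bounded by a power of $n$ up to an exponentially small prior probability. It also holds for neural networks with one logistic hidden layer and the same priors.

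## 1 Introduction

Mixtures of experts (ME, Jacobs, Jordan, Nowlan and Hinton 1991) combine simple regression models with weights that depend on the predictor. With logistic regressions as experts, they give a flexible model for a binary response. Peng, Jacobs and Tanner (1996) developed Bayesian inference for such models. One attraction of this approach is that the posterior reports the uncertainty of the fitted relation.

Ge and Jiang (2006) asked whether conclusions drawn from this posterior can be trusted when the true relation lies outside the ME family. With independent normal priors of fixed variance, they proved consistency in density estimation, regression and classification. Lee (2000) had proved consistency for ordinary neural networks (NN). Later work gives contraction rates for related mixtures (Norets and Pati 2017; Bariletto, Nguyen, Ho and Rinaldo 2026).

These results say that the posterior gets close to the truth. They leave open a second part of the question: *is the uncertainty reported by the posterior as large as its actual error?* We show that it usually is not. Throughout, the predictor is uniform on a cube and the true regression function is bounded away from 0 and 1.

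Theorem 1 treats $L_2$ credible balls, under conditions on the number of experts $K$ that hold for the usual choices. If the truth is infinitely differentiable, the balls cover it after enlargement by any positive power of $n$. At *every* other truth they are too small by a power of $n$, along a subsequence of sample sizes.

Theorem 2 treats pointwise credible intervals. At almost every truth of any given Hölder smoothness, their average coverage tends to zero along the whole sequence. The only condition is that $K$ be essentially bounded by a power of $n$. Within that range no choice of $K$ helps, even one made with knowledge of the truth. This theorem also covers NN with one logistic hidden layer.

Failures of coverage are known for Gaussian priors in linear models, where the posterior is explicit (Cox 1993; Freedman 1999; Knapik, van der Vaart and van Zanten 2011; Hadji and Szabó 2021). Adaptive procedures are also known to fail at specially constructed truths (Low 1997; Castillo and Rousseau 2015). On the positive side, Szabó, van der Vaart and van Zanten (2015) and Rousseau and Szabó (2020) choose the smoothness or dimension of a series prior from the data. Their credible balls, enlarged by a constant or logarithmic factor, cover all truths that satisfy a mild 'polished tail' condition. One might expect a prior on $K$ to do the same for ME, but our results show that it does not. To our knowledge, the truths at which an ME or NN posterior is overconfident have not been characterized before.

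The main difficulty is to bound the spread of the posterior from above. The posterior has no closed form and may have many modes. Contraction theorems bound its spread only by its distance from the truth, and we need a much smaller bound.

We handle this with Proposition 1, which holds for any prior. It bounds the spread in terms of the entropy of a set that carries the posterior. Its starting point is a covariance identity related to those of Efron (2004) and Watanabe (2010).

We then show that normal priors separate entropy from prior cost. An expert with parameters of size $R$ costs about $R^2$ in log prior probability, but it adds only a bounded number of coordinates. For an $s$-dimensional predictor, the mixtures of total cost $B$ turn out to have entropy of order at most $B^{s/(s+2)}$, up to logarithms. The error of the posterior is tied to the cost, while its spread is limited by the much smaller entropy.

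Section 2 gives the definitions. Section 3 states and proves the theorems, using lemmas that are collected in Section 4 and proved in the Appendix.

## 2 Notation and Definitions

### 2.1 Models

The response is $y\in\{0,1\}$, and the predictor $x$ is uniform on $\Omega=[0,1]^s$. The true regression function $\mu_0(x)=P(y=1|x)$ is measurable, and $b\le\mu_0\le1-b$ for some $b>0$. Let $\Lambda(t)=1/(1+e^{-t})$.

The ME model with $k$ experts is
$$\mu_\theta(x)=\frac{\sum_{j=1}^k e^{u_j+v_j^Tx}\,\Lambda(\alpha_j+\beta_j^Tx)}{\sum_{j=1}^k e^{u_j+v_j^Tx}},\qquad u_1=0,\quad v_1=0,$$
with $\theta_j=(u_j,v_j,\alpha_j,\beta_j)$. Its denominator is at least 1.

The NN model with $k$ hidden nodes is
$$\mu_\theta(x)=\Lambda\Big(w_0+\sum_{j=1}^k w_j\Lambda(\alpha_j+\beta_j^Tx)\Big),$$
with $\theta_0=w_0$ and $\theta_j=(w_j,\alpha_j,\beta_j)$.

Experts and hidden nodes are both called *units*. We write $k(\theta)$ for their number. The *size* of $\theta$ is $S(\theta)=k(\theta)+\sum_j|\theta_j|^2$, where $|\cdot|$ is the Euclidean norm.

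The $L_2(\Omega)$ norm is $\|\cdot\|$. The Sobolev space of functions with $r$ square integrable derivatives on $\Omega$ is $\mathcal H^r$, and $\mathcal C^\tau$ consists of the restrictions to $\Omega$ of Hölder functions of order $\tau$. Up to null sets, $\bigcap_r\mathcal H^r=\bigcap_\tau\mathcal C^\tau=\mathcal C^\infty$. We use the standard inequalities (Adams and Fournier 2003)
$$\|g\|_{\mathcal H^r}\le C\|g\|^{1-r/p}\|g\|_{\mathcal H^p}^{r/p}\quad(r<p),\qquad \|g\|_\infty\le C\|g\|_{\mathcal H^s}.\tag{1}$$

### 2.2 Bayesian inference

The data $D_n=(X_i,Y_i)_{i=1}^n$ are iid. The prior $\pi_n$ first draws the number of units $K\ge1$, from a law that may depend on $n$ and may be a point mass. Given $K$, the free parameters are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed. Put
$$\ell_n(k)=-\ln\pi_n(K\ge k)\in[0,\infty].$$

We write $\langle\cdot\rangle_m$ for expectation under the posterior $\pi_n(\cdot|D_m)$. The proofs use both $m=n$ and $m=n+1$. The Bayes estimate is $\hat\mu_n=\langle\mu\rangle_n$, and $\mathrm{Cov}_n$ denotes posterior covariance given $D_n$.

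Let $L=\ln n$. The positive constants $C,c$ may change from line to line. They may depend on $\mu_0$ and on other fixed quantities, but not on $n$. Estimates are asserted for all sufficiently large $n$.

The *entropy* of a set of regression functions is the logarithm of the least number of sup-norm balls of radius $n^{-2}$ that cover it. For a set of parameters, it is the entropy of the corresponding functions.

### 2.3 Coverage

Fix a credible level $1-2q$, with $0<q<1/2$. The number $M\ge1$ below is an enlargement factor, and $M=1$ gives the ordinary credible sets.

**Definition 1** (*Ball coverage*). Let $\rho_n$ be the smallest radius with $\pi_n(\|\mu-\hat\mu_n\|\le\rho_n|D_n)\ge1-2q$. The ball coverage is
$$\mathrm{BC}_n(M)=P(\|\hat\mu_n-\mu_0\|\le M\rho_n).$$

**Definition 2** (*Pointwise coverage*). Let $\mu^-(x)$ and $\mu^+(x)$ be the posterior $q$ and $1-q$ quantiles of $\mu(x)$. Let $I_n(x;M)$ be the interval between them, enlarged $M$ times about its midpoint. The average pointwise coverage is
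$$\mathrm{PC}_n(M)=\int_\Omega P\{\mu_0(x)\in I_n(x;M)\}\,dx.$$

Averaging over $x$ follows Wahba (1983). It is a lenient criterion, since it forgives failures on small parts of $\Omega$.

To define 'almost every' truth, fix a smooth function $\psi$ on $\mathbb R^s$ that is positive on $(0,1)^s$ and zero elsewhere. For $\tau>0$ let
$$Z(x)=\sum_{l\ge1}l^{-2}2^{-l\tau}\sum_{i\in\{0,\dots,2^l-1\}^s}\xi_{li}\,\psi(2^lx-i),$$
where the $\xi_{li}$ are independent and uniform on $[-1,1]$. The $l$th term has $\mathcal C^\tau$ norm at most $Cl^{-2}$, so $Z\in\mathcal C^\tau$.

**Definition 3** (*Almost every truth*). A property holds for almost every $\mu_0\in\mathcal C^\tau$ if the following is true for every $g\in\mathcal C^\tau$ and $c_0>0$. With probability one, $\mu_0=g+c_0Z$ has the property whenever it takes its values in $(0,1)$.

This is prevalence in the sense of Hunt, Sauer and Yorke (1992), with an explicit perturbation.

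## 3 Results and Conditions

We use two conditions on the number of units. Each is required for some integer $A\ge3$ and all $n\ge A$.

(i) $\pi_n(K>n^A)\le e^{-2n}$.

(ii) $\ell_N(2k+1)\le A\{k+\ell_n(k)\}$ for all $N\ge An$ and $k\ge1$.

**Theorem 1** (*Credible balls, every truth*). Consider the ME model under conditions (i) and (ii).

a). If $\mu_0\notin\mathcal H^r$ for an integer $r\ge1$, then
$$\liminf_{n\to\infty}\mathrm{BC}_n(n^\delta)=0\qquad\text{for all }\ 0\le\delta<\frac1{(2s+4)(r+1)}.$$

b). Suppose also that $\pi_n(K>An)\le e^{-2n}$ for all large $n$. If $\mu_0\in\mathcal C^\infty$, then $\mathrm{BC}_n(n^\delta)\to1$ for all $\delta>0$.

So for the priors in b), $\mathrm{BC}_n(n^\delta)\to1$ for all $\delta>0$ if and only if $\mu_0$ agrees almost everywhere with an infinitely differentiable function.

**Theorem 2** (*Pointwise intervals, almost every truth*). Let $\tau>0$. Almost every $\mu_0\in\mathcal C^\tau$ has the following property. In both the ME and the NN model, for every $\sigma$, every $q$, and every sequence of laws for $K$ satisfying (i),
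$$\lim_{n\to\infty}\mathrm{PC}_n(n^\delta)=0\qquad\text{for all }\ 0\le\delta<\frac1{(s+2)(2\tau+s+4)}.$$

**Remark 1.** Condition (i) holds for every prior in the two theorems of Ge and Jiang (2006). Conditions (i) and (ii) both hold in the following cases:

- $K=\lceil cn^a\rceil$, or $K$ uniform on $\{1,\dots,\lceil cn^a\rceil\}$, for any $a>0$. Part b) applies if $a\le1$.
- $K$ geometric, or $K-1$ Poisson. Part b) applies.
- A fixed law with $-\ln P(K\ge k)\asymp k^a$ as $k\to\infty$, where $a\ge1$. This includes the contracted geometric priors of Ge and Jiang, and part b) applies.

**Remark 2.** Both failures occur inside the family of truths considered by Ge and Jiang, whose log-odds have two bounded continuous derivatives. For example, Theorem 1a) applies with $r=4$ to the log-odds $|x_1-1/2|^3$, and Theorem 2 applies with $\tau=3$.

The proofs below use the lemmas of Section 4. They involve the sets
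$$\mathcal F(B)=\Big\{\theta:\ k(\theta)\le n^A,\ \ \sum_j|\theta_j|^2I[|\theta_j|>L]\le B\Big\}.$$

### 3.1 Proof of Theorem 1

We begin with the general bound on posterior spread.

**Proposition 1** (*Spread and entropy*). Consider any prior on regression functions with values in $(0,1)$. Let $\varphi:[-1,1]\to[-1,1]$ be nondecreasing, with Lipschitz constant at most $n$, and put $\varphi_\mu(x)=\varphi(\mu(x)-\mu_0(x))$. Suppose a set $\mathcal A$ has entropy at most $H$, where $H\ge1$. Suppose also that $\|\varphi_\mu\|\le\varepsilon$ on $\mathcal A$, and that $E\pi_n(\mathcal A^c|D_{n+1})\le1/n$. Then
$$E\int\mathrm{Cov}_n\{\mu(x),\varphi_\mu(x)\}\,dx\le C\big(\varepsilon\sqrt{H/n}+H/n\big),$$
where $C$ depends only on $b$.

**Proof:** Define
$$G(\mu)=\frac1{n+1}\sum_{i=1}^{n+1}\{Y_i-\mu_0(X_i)\}\varphi_\mu(X_i).$$
By exchangeability, $E\langle G\rangle_{n+1}=E[\{Y_{n+1}-\mu_0(X_{n+1})\}\langle\varphi_\mu(X_{n+1})\rangle_{n+1}]$.

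Condition on $D_n$ and $X_{n+1}=x$, and evaluate all functions at $x$. By Bayes' formula, $\langle\varphi_\mu\rangle_{n+1}$ equals $\langle\mu\varphi_\mu\rangle_n/\hat\mu_n$ if $Y_{n+1}=1$. It equals $\langle(1-\mu)\varphi_\mu\rangle_n/(1-\hat\mu_n)$ if $Y_{n+1}=0$. The difference of these two values is $\mathrm{Cov}_n(\mu,\varphi_\mu)/\{\hat\mu_n(1-\hat\mu_n)\}$. Hence
$$E\langle G\rangle_{n+1}=E\int\frac{\mu_0(1-\mu_0)}{\hat\mu_n(1-\hat\mu_n)}\,\mathrm{Cov}_n(\mu,\varphi_\mu)\,dx.\tag{2}$$
The covariance is nonnegative because $\varphi$ is nondecreasing, and the ratio in front of it is at least $2b$.

Take a $2n^{-2}$-net of $\mathcal A$ made of at most $e^H$ of its members. Since $|G|\le1$, the left side of (2) is at most $E\max|G(g)|+3/n$, where the maximum is over the net. Each $G(g)$ is an average of independent centered terms, bounded by 1, with variances at most $\varepsilon^2$. Bernstein's inequality and a union bound give $E\max|G(g)|\le C(\varepsilon\sqrt{H/n}+H/n)$. $\square$

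Now define the best trade-off between fit and prior cost,
$$J_n=\inf_\theta\big\{n\|\mu_\theta-\mu_0\|^2+S(\theta)+\ell_n(2k(\theta)+1)\big\},\qquad\gamma=\limsup_{n\to\infty}\frac{\ln J_n}{\ln n}.$$
Condition (ii) gives $\ell_n(3)\le A$ for large $n$. Taking one expert with zero parameters then shows that $1\le J_n\le n/3$.

*Step 1: the set that carries the posterior.* Let $B_n=L^{C_0}J_n$, with $C_0$ a large constant, and let
$$\mathcal A_n=\{\theta\in\mathcal F(B_n):\ \ell_n(k(\theta))\le B_n,\ \ n\|\mu_\theta-\mu_0\|^2\le B_n\}.$$
We claim that
$$E\pi_n(\mathcal A_n^c|D_m)\le1/n,\qquad m=n,\ n+1.\tag{3}$$

Choose $\theta$ at which the expression defining $J_n$ is at most $2J_n$. By (i), the event $2k(\theta)+1\le K\le n^A$ has prior probability at least $e^{-2J_n}/2$. By Lemma 3a), the hypothesis of Lemma 4 therefore holds with $T=L^CJ_n$. By Lemma 2b), $\mathcal F(B_n)$ has entropy at most
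$$H_n=CL^{s+1}B_n^{s/(s+2)}.$$
We take $C_0$ so large that $LT=o(B_n)$ and $H_n=o(B_n)$.

The event $K>n^A$ has posterior probability at most $2e^{-n}$, by Lemma 3b). The events $\{K\le n^A,\ \theta\notin\mathcal F(B_n)\}$ and $\{\ell_n(K)>B_n\}$ have prior probability at most $2e^{-cB_n}$, by Lemma 1 and the definition of $\ell_n$. Lemma 4, with the test that never rejects, makes their expected posterior probability $o(1/n)$.

It remains to treat the part of $\mathcal F(B_n)$ where $n\|\mu-\mu_0\|^2>B_n$. Take a $2n^{-2}$-net inside this part. For each $g$ in the net put $\Delta=g-\mu_0$, and reject if
$$\sum_{i\le m}\Delta(X_i)\{Y_i-\mu_0(X_i)\}>m\|\Delta\|^2/2.$$
The sum has mean zero under $\mu_0$. It has mean at least $m\|\Delta\|^2-1$ under any $\mu$ within $2n^{-2}$ of $g$. Its terms are bounded by 1 and have second moments at most $\|\Delta\|^2$. By Bernstein's inequality, both error probabilities are at most $e^{-cB_n}$. Applying Lemma 4 to the maximum of these at most $e^{H_n}$ tests proves (3).

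*Step 2: the credible radius is small.* Apply Proposition 1 to $\mathcal A_n$, with $\varphi(z)=z$ and $\varepsilon^2=B_n/n$. Together with Markov's inequality under the posterior, this gives
$$E\rho_n^2\le\frac1{2q}E\langle\|\mu-\hat\mu_n\|^2\rangle_n\le\frac{C\sqrt{B_nH_n}}n\le\frac{L^CJ_n^{(s+1)/(s+2)}}n.\tag{4}$$

*Step 3: if $\mu_0\notin\mathcal H^r$, then $\gamma\ge1/(r+1)$.* Suppose instead that $\gamma<\gamma'<1/(r+1)$. For $n=2^i$ with $i$ large, there is a mixture $g_i$ with $\|g_i-\mu_0\|\le n^{(\gamma'-1)/2}$ and with all $|\theta_j|\le n^{\gamma'/2}$. By Lemma 6 and (1),
$$\|g_{i+1}-g_i\|_{\mathcal H^r}\le C_p\,n^{(1-r/p)(\gamma'-1)/2+r\gamma'/2}.$$
As $p\to\infty$ the exponent tends to $\{(r+1)\gamma'-1\}/2<0$. So $g_i$ converges in $\mathcal H^r$. Its limit is $\mu_0$, which is a contradiction.

*Step 4: the error is large along a subsequence.* As in Castillo (2008), the idea is that accurate approximations are too costly under the prior. Fix a small $\eta>0$. Let $N\to\infty$ along a sequence on which $J_N=N^{\gamma+o(1)}$, and put $n=\lfloor N^{1-\eta}\rfloor$.

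Let $\theta\in\mathcal A_n$. By Lemma 2b), there is $\theta'$ with $k'\le k(\theta)$ experts such that $S(\theta')\le CL^sB_n$ and $\|\mu_{\theta'}-\mu_\theta\|_\infty\le n^{-3}$. Condition (ii) gives $\ell_N(2k'+1)\le A(k'+B_n)$. Using $\theta'$ in the definition of $J_N$,
$$J_N\le N\big(\|\mu_\theta-\mu_0\|+n^{-3}\big)^2+L^CJ_n.$$
The last term is at most $N^{(1-\eta)\gamma+o(1)}$. This is $o(J_N)$, because $\gamma>0$. Hence, uniformly over $\mathcal A_n$,
$$\|\mu_\theta-\mu_0\|\ge N^{(\gamma-1)/2-o(1)}\ge n^{(\gamma-1)/2-\eta}.$$

By (3), with probability tending to one the credible ball contains a member of $\mathcal A_n$. In that case
$$\|\hat\mu_n-\mu_0\|\ge n^{(\gamma-1)/2-\eta}-\rho_n.$$
By (4), with probability tending to one,
$$\rho_n\le n^{(\gamma-1)/2-\gamma/(2s+4)+\eta}.$$
So $\mathrm{BC}_n(n^\delta)\to0$ along this sequence if $\delta+2\eta<\gamma/(2s+4)$. By Step 3, this proves a).

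*Step 5: infinitely differentiable truths.* Induction in (ii), starting from $\ell_n(1)=0$, gives $\ell_n(2^i-1)\le(4A)^i$ whenever $n\ge A^i$. Apply Lemma 5 with $h=n^{-1/(2\tau)}$, for arbitrarily large $\tau$. It follows that $J_n=n^{o(1)}$. By (3),
$$E\|\hat\mu_n-\mu_0\|^2\le n^{-1+o(1)}.\tag{5}$$

On $\mathcal A_n$ we now have $\max_j|\theta_j|\le n^{o(1)}$. Fix $p>s$, and let $g$ be the difference of two functions from $\mathcal A_n\cup\{\mu_0\}$. Lemma 6 and (1) give
$$\|g\|_\infty\le n^{o(1)}\|g\|^{1-s/p}.$$
In particular, $b/2\le\mu\le1-b/2$ on $\mathcal A_n$. Also, for the members of $\mathcal A_n$ in the credible ball, the log-odds at $x=0$ all lie in an interval of length $n^{o(1)}\rho_n^{1-s/p}$.

Those members that also have $K\le An$ carry posterior mass at least $(1-2q)/2$, with probability tending to one. This follows from (3) and Lemma 3b). Lemma 7 then gives
$$\rho_n^{1-s/p}\ge n^{-1/2-o(1)}.$$
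Taking $p$ large, we get $n^\delta\rho_n\ge n^{-1/2+\delta/2}$ with probability tending to one. With (5), this proves b). $\square$

### 3.2 Proof of Theorem 2

Let $\kappa=4$ for the ME model with $\tau\le s/2+1$, and let $\kappa=2$ in all other cases. Put
$$h=n^{-1/(2\tau+s+\kappa)},\qquad J=nh^{2\tau}=h^{-s-\kappa},\qquad\zeta=\frac{s(s+\kappa)}{(s+2)(2\tau+s+\kappa)}.$$
Then $J^{s/(s+2)}=n^\zeta\ge h^{-s}$.

The number $1-\zeta(2\tau+s)/s$ equals $2/(2\tau+s+2)$ if $\kappa=2$. It equals $2(s+4-2\tau)/\{(s+2)(2\tau+s+4)\}$ if $\kappa=4$. In both cases
$$1-\frac{\zeta(2\tau+s)}s\ \ge\ \frac4{(s+2)(2\tau+s+4)}\ >\ 4\delta.\tag{6}$$

*Step 1: one set carries the posterior, whatever the law of $K$.* Fix a small rational $\eta>0$, and now let
$$\mathcal A_n=\mathcal F(n^\eta J)\ \cup\ \{\theta\in\mathcal F(n^2):\ k(\theta)\le n^\eta h^{-s}\}.$$
This set does not depend on $\mu_0$ or $\sigma$, and it depends on the law of $K$ only through $A$. By Lemma 2, its entropy is at most $H=n^{\zeta+2\eta}$.

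Let $\mu_0\in\mathcal C^\tau$, and condition the prior on $K=k\le n^A$.

- If $k\le n^\eta h^{-s}$, Lemmas 1 and 3b) bound the posterior probability of $\mathcal A_n^c$ by $4e^{n-cn^2}$.
- If $k>n^\eta h^{-s}$, Lemmas 5 and 3a) give the hypothesis of Lemma 4 with $T=L^CJ$. Lemmas 1 and 4 then bound the expected posterior probability of $\mathcal A_n^c$ by $e^{-T}+2e^{CLT-cn^\eta J}$.

These bounds are uniform in $k$ and smaller than any power of $1/n$. Sum them over $k\le n^A$, and add $2e^{-n}$ for the event $K>n^A$. This proves (3) for the present $\mathcal A_n$.

*Step 2: almost every truth is far from $\mathcal A_n$ at most points.* Choose $l$ with $2^{ls}\asymp n^{\zeta+3\eta}$, and put $t_n=n^{-\eta}2^{-l\tau}$. For small $\eta$, (6) gives $H\le n$ and $t_n\ge1/n$. We show that, for $\mu_0=g+c_0Z$, almost surely
$$\sup_{\mu\in\mathcal A_n}\mathrm{vol}\{x:|\mu(x)-\mu_0(x)|<t_n\}\to0.\tag{7}$$

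Fix a member $g'$ of a $2n^{-2}$-net of $\mathcal A_n$, and condition on all levels of $Z$ except $l$. For each of the $2^{ls}$ dyadic cubes, consider the fraction of the cube on which $|g'-\mu_0|<2t_n$. These fractions are independent and lie in $[0,1]$. Their means are at most
$$\epsilon_n=\int_\Omega\min\Big\{1,\frac{2l^2n^{-\eta}}{c_0\psi(x)}\Big\}dx\to0.$$
By Hoeffding's inequality, their average exceeds $\epsilon_n+1/L$ with probability at most $\exp(-2^{ls}/L^2)$. This remains summable in $n$ after multiplication by $e^H$. The Borel–Cantelli lemma gives (7).

There are only countably many choices of $A$, $\eta$ and the model. So one null set serves for all of them.

*Step 3: an interval that covers the truth is rarely long.* Fix a truth satisfying (7). Apply Proposition 1 with
$$\varphi(z)=\mathrm{sign}(z)\,\frac{\ln(1+n|z|)}{\ln(1+n)}$$
and $\varepsilon=1$. This gives
$$E\int\mathrm{Cov}_n(\mu,\varphi_\mu)\,dx\le C\sqrt{H/n}.\tag{8}$$

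Fix $x$, and let $d=\max(|\mu^+-\mu_0|,|\mu^--\mu_0|)$. For two independent posterior draws $\mu,\mu'$, the covariance is half the mean of $(\mu-\mu')(\varphi_\mu-\varphi_{\mu'})$, which is nonnegative. Each of the events $\mu\ge\mu^+$ and $\mu\le\mu^-$ has posterior probability at least $q$. Hence
$$\mathrm{Cov}_n(\mu,\varphi_\mu)\ge q^2(\mu^+-\mu^-)\{\varphi(\mu^+-\mu_0)-\varphi(\mu^--\mu_0)\}\ge\frac{q^2(\mu^+-\mu^-)^2}{(d+1/n)\ln(1+n)}.$$

If $\mu_0(x)\in I_n(x;M)$, then $d\le M(\mu^+-\mu^-)$. If also $d\ge t_n$, the covariance is at least $ct_n/(M^2L)$. By (8), the expected volume of such points $x$ is at most $CM^2Lt_n^{-1}\sqrt{H/n}$.

If $d<t_n$, then $|\mu(x)-\mu_0(x)|<t_n$ has posterior probability at least $1-2q$. By Fubini's theorem, (3) and (7), the expected volume of these points tends to zero.

Taking $M=n^\delta$, we obtain
$$\mathrm{PC}_n(n^\delta)\le n^{2\delta-\frac12\{1-\zeta(2\tau+s)/s\}+O(\eta)}+o(1).$$
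By (6), this tends to zero when $\eta$ is small enough. $\square$

## 4 Lemmas Used for Proving the Theorems

The lemmas hold for both models unless one model is named. In all of them $m\in\{n,n+1\}$.

**Lemma 1** (for the tails). For $k\le n^A$ and $B>0$,
$$\pi_n(\mathcal F(B)^c|K=k)\le2e^{-B/(4\sigma^2)}.$$

**Lemma 2** (for the entropy).

a). In the ME model, let $k(\theta)\le n^A$ and $R\ge L$. The experts $j\ge2$ with $|\theta_j|\le R$ can be replaced by at most $C(RL)^s$ experts with parameter norms at most $CR$. This does not increase the number of experts, and it changes $\mu_\theta$ by at most $n^{-3}$ in the sup norm.

b). For $L^{s+2}\le B\le n^2$, the set $\mathcal F(B)$ has entropy at most $CL^{s+1}B^{s/(s+2)}$. In the ME model, for each $\theta\in\mathcal F(B)$ there is $\theta'$ with $k(\theta')\le k(\theta)$, $S(\theta')\le CL^sB$ and $\|\mu_{\theta'}-\mu_\theta\|_\infty\le n^{-3}$.

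c). The members of $\mathcal F(n^2)$ with at most $k$ units have entropy at most $CkL$.

**Lemma 3** (for the prior mass).

a). Let $S(\theta)\le n^2$ and $2k(\theta)+1\le k'\le n^A$. In the NN model, suppose also that $b/2\le\mu_\theta\le1-b/2$. Then
$$\pi_n\big(\|\mu-\mu_\theta\|_\infty\le C/n,\ \ n^{-2}\le\mu\le1-n^{-2}\ \big|\ K=k'\big)\ge\exp\{-L^CS(\theta)\}.$$

b). Under (i), $\pi_n(\mathcal E|D_m)\le2e^n\pi_n(\mathcal E)$ for every event $\mathcal E$ and all data. The same holds for the prior conditioned on $K=k'$, for any $k'\le n^A$.

**Lemma 4** (for the posterior mass). Let $T\ge L^2$. Suppose a prior $\pi$ gives mass at least $e^{-T}$ to the set
$$U=\{\mu:\ n\|\mu-\mu_0\|^2\le T,\ \ n^{-2}\le\mu\le1-n^{-2}\}.$$
Then, for every event $\mathcal E$ and every test $\phi$,
$$E\pi(\mathcal E|D_m)\le e^{-T}+E\phi+e^{CLT}\int_{\mathcal E}E_\mu(1-\phi)\,d\pi.$$

**Lemma 5** (for approximation). Let $\mu_0\in\mathcal C^\tau$ and $1/n\le h\le1/L$, and let $\kappa$ be as in Section 3.2. There is $\theta$ with
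$$k(\theta)\le L^Ch^{-s},\qquad S(\theta)\le L^Ch^{-s-\kappa},\qquad\|\mu_\theta-\mu_0\|\le C(h^\tau+1/n).$$
In the NN model, the last bound holds in the sup norm.

**Lemma 6** (for derivatives). In the ME model, if $R\ge1$ and all $|\theta_j|\le R$, then $\|\mu_\theta\|_{\mathcal H^p}\le C_pR^p$ for every integer $p\ge0$.

**Lemma 7** (for a lower bound on the spread). In the ME model, for all data, every $R\ge1$ and every interval $I$,
$$\pi_n\big(K\le An,\ \ \max_j|\theta_j|\le R,\ \ \Lambda^{-1}(\mu_\theta(0))\in I\ \big|\ D_n\big)\le C\sqrt{nR}\,|I|.$$

## 5 Conclusions

Under normal priors of fixed variance, Bayesian mixtures of logistic regression can be consistent and still understate their error by a power of the sample size. For the usual priors on $K$, this happens along a subsequence at every truth that is bounded away from 0 and 1 and is not infinitely differentiable. At almost every truth of a given Hölder smoothness, the pointwise intervals eventually miss at most predictor values, however $K$ is chosen subject to (i).

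Ge and Jiang (2006) observed that good approximation by ME needs parameter values in the tails of the prior, and they showed that this does not prevent consistency. The same feature is what causes the failure of coverage. The posterior stops improving its fit because steep experts are expensive, and the bias that remains is not reflected in its spread.

Several questions remain. We do not claim that the exponents in the theorems are sharp. Theorem 1b) concerns enlarged balls and does not give nominal coverage. We have not shown that a heavy-tailed prior, or a prior on $\sigma$, restores coverage, although the proof points to these as natural remedies. Our results also do not cover deep networks, for which normal priors can give nearly minimax rates (Kong and Kim 2024). Proposition 1 applies to all of these priors and may help in studying them.

## Appendix: Secondary Propositions and Proofs

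Write $f_\mu(y|x)=\mu(x)^y\{1-\mu(x)\}^{1-y}$. In the ME model, changing every coordinate of $\theta$ by at most $t$ changes $\ln f_{\mu_\theta}$ by at most $3(s+1)t$, whatever the number of experts. We call this the *Lipschitz bound*.

**Proposition 2** (*Local polynomials*). For $R\ge1$, the cube $\Omega$ can be cut into at most $CR^s$ congruent cubes $Q$, with centers $x_Q$, such that the following holds whenever $|v|,|\beta|\le R$ and $\alpha\in\mathbb R$. On $Q$ we have $|v^T(x-x_Q)|\le1$. Each of $e^{v^T(x-x_Q)}$, $\Lambda(\alpha+\beta^Tx)$ and their product is within $n^{-A-s-5}$ on $Q$ of its Taylor polynomial about $x_Q$, of degree $\lceil CL\rceil$ in each variable. In coordinates in which $Q=[-1,1]^s$, the Taylor coefficients are bounded by $C$.

**Proof:** Take the half-side of $Q$ to be of order $c/R$, with $c$ small. On the complex polydisc about $x_Q$ with twice this radius, $|v^T(z-x_Q)|\le1$ and $|\beta^T(z-x_Q)|\le1$. The function $\Lambda$ is holomorphic and bounded by 1 on the strip $|\mathrm{Im}\,z|\le1$. By Cauchy's estimates, the rescaled Taylor coefficients of total degree $i$ are at most $C2^{-i}$. Summing the omitted terms gives the result. $\square$

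The next representation follows the Fourier approach of Barron (1993).

**Proposition 3** (*Logistic representation*). Let $1/n\le h\le1/L$. Let $g(x)=\int e^{i\omega^Tx}\hat g(\omega)d\omega$ be real, with $|\hat g|\le C$ and with $\hat g(\omega)=0$ for $|\omega|>1/h$. There is a signed measure $\nu$ on $\{|(\alpha,\beta)|\le C/h\}$, of total variation at most $C\int(L+|\omega|)|\hat g(\omega)|d\omega$, such that
$$\Big|g(x)-\int\Lambda(\alpha+\beta^Tx)\,d\nu\Big|\le1/n\qquad\text{on }\Omega.$$

**Proof:** Put $c_1=\int\Lambda'(z)\cos z\,dz=\pi/\sinh\pi$. Then
$$\cos t=1-c_1^{-1}\int\{\Lambda(t-z)-\Lambda(-z)\}\sin z\,dz,$$
since both sides agree at $t=0$ and have the same derivative.

Write $g(x)=\int|\hat g(\omega)|\cos(\omega^Tx+\vartheta_\omega)d\omega$, with $|\vartheta_\omega|\le\pi$. Insert the formula for the cosine, restricted to $|z|\le\sqrt s|\omega|+\pi+(s+2)L$. The restriction causes an error $O(n^{-s-2})$ for each $\omega$, and $\int|\hat g|\le Cn^s$. The terms that do not depend on $x$ are multiples of $\Lambda(0)$. $\square$

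**Proof of Lemma 1**

The normal tail gives
$$E\exp\{|\theta_j|^2I[|\theta_j|>L]/(4\sigma^2)\}\le1+Ce^{-cL^2}.$$
The product of at most $n^A+1$ such factors is at most 2. Now apply Markov's inequality. $\square$

**Proof of Lemma 2a)**

We use moment matching, as Ghosal and van der Vaart (2001) did for normal mixtures. It is done on each small cube in order to get a small *relative* error.

For each expert to be replaced, let the vector $t_j$ list the Taylor coefficients of $e^{u_j+v_j^Tx}$ and of $e^{u_j+v_j^Tx}\Lambda(\alpha_j+\beta_j^Tx)$ on all the cubes of Proposition 2. Its dimension is at most $C(RL)^s$. By Carathéodory's theorem for cones, $\sum t_j=\sum\lambda_jt_j$, where $\lambda_j\ge0$ and at most $C(RL)^s$ of the $\lambda_j$ are positive. Replace $u_j$ by $u_j+\ln\lambda_j$, and discard the experts with $\lambda_j=0$.

The constant coefficients are matched, so the sum $E_Q=\sum e^{u_j+v_j^Tx_Q}$ over these experts is unchanged. On $Q$, the numerator and denominator of $\mu_\theta$ therefore change by at most $2n^{-5}E_Q$. The denominator is at least $E_Q/e$ there. So $\mu_\theta$ changes by at most $Cn^{-5}$.

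Since $E_Q\le n^Ae^{CR}$ and $R\ge L$, the new gate intercepts are at most $CR$. Discard the experts whose new intercepts are below $-C'R$, with $C'$ large. This changes the numerator and denominator by at most $n^{-5}$, and the denominator remains at least 1. $\square$

**Proof of Lemma 2b) and 2c)**

For c), the coordinates are bounded by $n$. In both models, $\theta\mapsto\mu_\theta$ then has a Lipschitz constant bounded by a power of $n$. A grid of mesh $n^{-C}$ gives the bound. The same argument applies when the coordinates are bounded by any fixed power of $n$.

For b), take $R=B^{1/(s+2)}\ge L$. At most $B/R^2=R^s$ units have $|\theta_j|>R$.

In the ME model, part a) gives $\theta'$ with at most $C(RL)^s$ experts and with
$$S(\theta')\le2B+C(RL)^sR^2\le CL^sB.$$
The entropy bound follows as in c).

In the NN model, Proposition 2 shows that the sum of the units with $|\theta_j|\le R$ is within $n^{-3}$ of a piecewise polynomial. This has at most $C(RL)^s$ coefficients, each bounded by $Cn^{A+1}$. Discretize these coefficients, the intercept $w_0$, and the remaining units. $\square$

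**Proof of Lemma 3a)**

Let $k=k(\theta)$, and consider first the ME model. Let experts $2,\dots,k+1$ copy $\theta$, with their gate intercepts raised by $(A+s+3)L$. Let experts $k+2,\dots,2k+1$ copy the gates of $\theta$, with intercepts raised by $(A+s+2)L$, and give them $\alpha_j=0$ and $\beta_j=0$.

With prior probability at least $1/2$, all gate coordinates of the other experts are bounded by $L$. Their total mixing weight is then at most $n^{-2}$, because the denominator of $\mu_\theta$ is at least 1. The second group has total weight $(1+o(1))/n$ and predicts $1/2$. So the resulting $\mu$ is within $C/n$ of $\mu_\theta$, and it lies between $1/(3n)$ and $1-1/(3n)$.

By the Lipschitz bound, the required properties survive a change of $1/n$ in each prescribed coordinate. The normal prior gives this box probability at least $\exp\{-CL^2S(\theta)\}$.

In the NN model, place $w_0$ and the first $k$ units within $n^{-4}$ of $\theta$ in each coordinate. This has probability at least $\exp\{-CLS(\theta)\}$, and it changes the log-odds by at most $1/n$.

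With probability at least $1/2$, all other units have $|(\alpha_j,\beta_j)|\le L$. Condition on these inner parameters, and apply Proposition 2 with $R=L$. The sum of the other units has at most $CL^{2s}$ Taylor coefficients. They are centered jointly normal variables, with standard deviations at most $Cn^A$.

Šidák's (1967) inequality states that centered jointly normal variables satisfy
$$P(|Z_i|\le a_i\text{ for all }i)\ge\prod_iP(|Z_i|\le a_i).$$
So, with probability at least $e^{-L^C}$, all these coefficients are at most $n^{-2}$ in absolute value and all the other $|w_j|$ are at most $L$. The sum of the other units is then at most $1/n$ in absolute value. $\square$

**Proof of Lemma 3b)**

For every $k'\le n^A$ we have $\pi_n(0.4\le\mu\le0.6|K=k')\ge e^{-L^C}$. For $k'\ge3$ this is part a), applied to one unit with zero parameters. For $k'\le2$, use a fixed neighborhood of the zero parameter.

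Given the predictors and $K=k'$, every sequence of $m$ labels therefore has marginal probability at least $e^{-L^C}(0.4)^m\ge e^{-n}$. Likelihoods are at most 1, and $\pi_n(K\le n^A)\ge1/2$. Both claims follow. $\square$

**Proof of Lemma 4**

This is a version of the argument of Ghosal, Ghosh and van der Vaart (2000). For $\mu\in U$ and each $x$,
$$\sum_yf_{\mu_0}\,(f_{\mu_0}/f_\mu)^{1/L}\le1+C(\mu-\mu_0)^2.$$
Indeed, if $|\mu-\mu_0|\le b/2$, Jensen's inequality bounds the left side by $1+(\mu-\mu_0)^2/\{\mu(1-\mu)\}$. Otherwise the left side is at most $(n^2)^{1/L}=e^2$.

Let $\mathcal L(\mu)=\prod_{i\le m}(f_\mu/f_{\mu_0})(Y_i|X_i)$, and let $\pi_U$ be $\pi$ conditioned on $U$. By convexity,
$$E\Big(\int\mathcal L\,d\pi_U\Big)^{-1/L}\le\int E\mathcal L^{-1/L}\,d\pi_U\le e^{CT}.$$
By Markov's inequality, $\int\mathcal L\,d\pi\ge e^{-CLT}$ except with probability $e^{-T}$. The result follows from $E\{(1-\phi)\mathcal L(\mu)\}=E_\mu(1-\phi)$ and Fubini's theorem. $\square$

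**Proof of Lemma 5**

Let $\chi$ be a smooth even function with values in $[0,1]$, equal to 1 for $|\omega|\le1/2$ and to 0 for $|\omega|\ge1$. For a compactly supported Hölder function $g$ of order $\tau$, define $g_h$ and $\tilde g_h$ by their Fourier transforms
$$\chi(h\omega)\hat g(\omega)\qquad\text{and}\qquad\chi(h\omega)e^{h^2|\omega|^2/2}\hat g(\omega).$$
Both are convolutions of $g$ with rescaled Schwartz kernels of integral one, and the first kernel has all higher moments zero. Hence $\|g_h-g\|_\infty\le Ch^\tau$, and $\|\tilde g_h-g\|_\infty\to0$ as $h\to0$.

*The ME model with $\kappa=4$.* We use a corrected normal kernel approximation, in the manner of Kruijer, Rousseau and van der Vaart (2010). This construction is valid for every $\tau$. Extend $\mu_0-1/2$ to a compactly supported $g$ with $|g|\le(1-b)/2$.

Let $p_h$ be the $N(0,h^2I)$ density, and let $z$ range over the lattice $(h/L)\mathbb Z^s$. By Poisson summation, for $|\omega|\le1/h$,
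$$(h/L)^s\sum_zp_h(x-z)e^{i\omega^Tz}=e^{i\omega^Tx-h^2|\omega|^2/2}+O(e^{-L^2}).$$
For $x\in\Omega$, dropping the points outside $[-2,2]^s$ adds an error $O(e^{-cL^2})$. Integrate against the Fourier transform of $\tilde g_h$, whose $L_1$ norm is at most $Cn^s$, and divide by the case $\omega=0$. This gives
$$\frac{\sum_zp_h(x-z)\{1/2+\tilde g_h(z)\}}{\sum_zp_h(x-z)}=\frac12+g_h(x)+O(1/n).$$

The left side is an ME with constant experts, whose values lie in $[b/4,1-b/4]$. Its gates are $u_z=-|z|^2/(2h^2)$ and $v_z=z/h^2$, and the point $z=0$ serves as expert 1. There are at most $C(L/h)^s$ experts, each with parameter norm at most $Ch^{-2}$.

*The ME model with $\kappa=2$.* Here $\tau>s/2+1$, so $\int|\omega||\hat g|<\infty$ by the Cauchy–Schwarz inequality. Apply Proposition 3 to $g_h-g_{1/L}$. Its Fourier transform vanishes for $|\omega|\le L/2$, so the total variation of $\nu$ tends to zero. Using $-\Lambda(t)=\Lambda(-t)-1$, we can write
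$$g_h-g_{1/L}=\lambda\bar\mu-\lambda'+O(1/n),\qquad0\le\lambda'\le\lambda\to0,$$
where $\bar\mu$ is a probability mixture of logistic regressions with parameter norms at most $C/h$. Adding the zero term $\{\Lambda(0)-1/2\}/L$, we may assume $\lambda\ge1/L$. By random sampling, some average of $n^2$ of these regressions is within $1/n$ of $\bar\mu$ in $L_2$.

Now use the previous construction with bandwidth $1/L$. Give the constant expert at $z$ the value $\{1/2+\tilde g_{1/L}(z)-\lambda'\}/(1-\lambda)$, which lies in $[b/8,1-b/8]$. For each $z$, add the $n^2$ sampled regressions as experts, with gate slope $v_z$ and gate intercept
$$u_z+\ln\frac{\lambda}{(1-\lambda)n^2}.$$
The resulting ME is within $C/n$ of $1/2+g_h$ in $L_2$. It has at most $n^3$ experts, with parameter norms at most $R=CL^2/h$. Lemma 2a) gives the required $\theta$.

*The NN model.* Let $g$ be a compactly supported extension of $\Lambda^{-1}(\mu_0)$, and apply Proposition 3 to $g_h$. By the Cauchy–Schwarz inequality, the total variation of $\nu$ is at most $V=Ch^{-1-s/2}$.

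Use Proposition 2 with $R=C/h$. The Taylor coefficient vector of $\int\Lambda(\alpha+\beta^Tx)d\nu$ lies in $V$ times the convex hull of the coefficient vectors of the functions $\pm\Lambda(\alpha+\beta^Tx)$, with $|(\alpha,\beta)|\le R$. By Carathéodory's theorem, it is matched by a sum of at most $C(L/h)^s$ units with $\sum|w_j|\le V$.

This sum is uniformly within $C/n$ of $g_h$. Also $\sum w_j^2\le V^2\le Ch^{-s-2}$, and each unit has $|(\alpha_j,\beta_j)|\le C/h$. $\square$

**Proof of Lemma 6**

Fix $x\in\Omega$, and let $E_x$ be the denominator of $\mu_\theta$ at $x$. On the complex polydisc of radius $c/R$ about $x$, the real part of the denominator is at least $e^{-1}\cos(1)E_x$. The modulus of the numerator is at most $eE_x$. So $\mu_\theta$ is holomorphic and bounded there by an absolute constant. Cauchy's estimates give the result. $\square$

**Proof of Lemma 7**

Given $K$, change variables to $t=\alpha_1$ and
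$$d_j=\alpha_j-\alpha_1,\qquad z_j=u_j-\ln(1+e^{\alpha_j})+\ln(1+e^{\alpha_1}),$$
keeping $v_j$ and $\beta_j$. Here $d_1=z_1=0$, and the Jacobian is one. In these variables
$$\Lambda^{-1}(\mu_\theta(0))=t+\ln\frac{\sum_je^{z_j+d_j}}{\sum_je^{z_j}}.$$
It is therefore enough to bound the conditional posterior density $p(t)$, given all the other variables, at points where $K\le An$ and all $|\theta_j|\le R$.

As functions of $t$, all $u_j$ and $\alpha_j$ have first and second derivatives bounded by 1. Each $\ln f_{\mu_\theta}(y|x)$ is a difference of two functions of the form $\ln\sum_je^{a_j(t)}$, with $a_j'$ and $a_j''$ bounded. So its second derivative is bounded by an absolute constant. Within distance one of such a point, the second derivative of the log prior is at least $-CKR$. Hence $(\ln p)''\ge-\Gamma$ there, where $\Gamma=CnR\ge1$.

By the inequality of arithmetic and geometric means,
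$$p(t+a)+p(t-a)\ge2p(t)e^{-\Gamma a^2/2},\qquad0\le a\le1.$$
Integrating over $0\le a\le\Gamma^{-1/2}$ gives $p(t)\le C\sqrt\Gamma$. $\square$
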